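# Optimal Joint Confidence Bands for Several Regression Curves and their Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a regular likelihood regression model with $k$ parameter curves, each with a known bound on its derivative of a common order $s\ge2$. Bands for all curves and all lower derivatives are required to hold together. We determine their best attainable joint coverage at the extreme value scale, in the local asymptotic minimax sense around polynomial curves of degree below $s$. A condition on the Fisher information is needed. Apart from exact ties between bandwidths, it holds if $k\le3$ or if the inverse information has no zero entry. The optimal multiplicity correction is the value of a knapsack problem. The rates at which the bands miss combine by a maximum across derivative orders. Across curves they combine by a maximum if the inverse information has no zero entry, and by a sum if it is diagonal. Given suitable pilot estimators, a one-step estimator with a nonlinear adjustment attains the bound.

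**Key Words:** Confidence band; Derivative estimation; Minimax coverage; Multiparameter likelihood; Multiplicity; Optimal recovery.

**AMS subject classifications.** Primary 62G15; secondary 62C20, 62G08, 60G70.

**Short title.** Optimal joint confidence bands

## 1 Introduction

Confidence bands for nonparametric curves go back to Bickel and Rosenblatt (1973). Claeskens and Van Keilegom (2003) constructed asymptotic and bootstrap bands for each curve of a multiparameter likelihood model and for each of its derivatives. More general Gaussian and bootstrap approximations have since been obtained by Chernozhukov, Chetverikov and Kato (2014) and Cattaneo, Masini and Underwood (2026). Knafl, Sacks and Ylvisaker (1985), Hall and Titterington (1988) and Sun and Loader (1994) control the bias through a known bound on a derivative. We do the same. Low (1997) explains why such a bound cannot in general be learned from the data.

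A graphical analysis rarely uses one band only. A statement that the location of a response increases while its scale stays constant involves several bands, which must hold together. The usual remedy is the Bonferroni correction or the product rule of Šidák (1967), both of which add up the rates at which the bands miss. We ask what the smallest possible correction is.

First order minimax theory cannot answer this. Korostelev (1993) found the exact constant for estimation in the supremum norm, and Donoho (1994) extended it to higher smoothness and to derivatives by optimal recovery. See also Korostelev and Nussbaum (1999), and for sharp bands Dümbgen (2003) and Gaïffas (2007). These constants do not depend on the confidence level. The level and the number of bands change the width by a relative amount of order $1/\log n$, so a lower bound of that precision is needed. We know of no published bound of this kind for joint bands.

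We obtain one for $k$ curves whose derivatives of order $s\ge2$ are bounded by known constants $L_1,\dots,L_k$. Let $\Sigma$ be the inverse of the local Fisher information. Near a polynomial curve of degree below $s$, and under condition (G) of Section 2.3, the optimal rate of misses per unit length is

$$\max\Big\{\sum_{r\in S}\max_j\tau_{rj}\;:\;\sum_{r\in S}\frac{|\Sigma_{qr}|}{\Sigma_{rr}}L_r\le L_q\ \text{ for }q=1,\dots,k\Big\}.$$

Here $S$ runs over sets of curves, and $\tau_{rj}$ is the worst case rate of a kernel band for the $j$th derivative of curve $r$. The limiting joint coverage is the exponential of minus the integrated rate. Derivative orders therefore never add, and neither do two curves with $\Sigma_{qr}\ne0$. For diagonal $\Sigma$ the product rule across curves cannot be improved.

The reason is that an optimal band can miss only where the truth has one particular shape, and where its reflected version also satisfies the derivative bounds. The shapes belonging to different bands compete for those bounds. Our estimator uses this by checking each edge of a band against the constraints on all the curves. Without the check, the same estimator pays the full product rule across curves.

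Section 2 contains the bound and the bands that attain it. Section 3 treats location and scale curves and the unadjusted estimator. It also shows, for one-parameter models, that optimal bands for two derivative orders cannot be centred at derivatives of a single fitted curve. Conditions and proofs are collected in Section 4.

## 2 Main Results for Multiparameter Models

Section 2.1 describes the optimal kernels. The coverage bound is given in Section 2.2 and the bands in Section 2.3.

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed. The covariate has density $f_X$ on $[0,1]$, and given $X=x$ the response has density $f(y;\theta(x))$, where $\theta(x)\in\Theta\subset\mathbb R^k$. With $I(t)$ the Fisher information matrix, put

$$\Sigma_\theta(x)=\{f_X(x)I(\theta(x))\}^{-1}.$$

Fix an integer $s\ge2$ and let $a=1/(2s+1)$. Let $\mathcal F$ consist of the functions on $\mathbb R$ whose derivative of order $s-1$ is Lipschitz with constant one. The class $\mathcal H$ consists of all $\theta:[0,1]\to\Theta$ for which each $\theta_r/L_r$ extends to a member of $\mathcal F$. Its members within supremum distance $\eta$ of $\theta^0$ form the set $\mathcal H(\theta^0,\eta)$. Bands are required on a compact interval $B\subset(0,1)$ of positive length. The standard normal density and upper tail are denoted by $\varphi$ and $\bar\Phi$.

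Conditions (R0) and (R1), on the design and the likelihood, and (R2), on the pilot estimators, are stated in Section 4.

### 2.1 Extremal Functions

For $0\le j<s$, let $\psi_j$ maximize $g^{(j)}(0)$ over $g\in\mathcal F$ with $\int g^2\le1$. This is the optimal recovery problem of Donoho (1994). Put

$$A_j=\psi_j^{(j)}(0),\qquad \kappa_j=\frac{2s+1}{2(s-j)A_j},\qquad \lambda_j=\int(\psi_j')^2 .$$

**Lemma 2.1** *Let $s\ge2$ and $0\le j<s$.*

*(i) The function $\psi_j$ is unique, $\int\psi_j^2=1$, and $\psi_j(-t)=(-1)^j\psi_j(t)$. Its support is a bounded interval $[-T_j,T_j]$.*

*(ii) There is a function $G_j$ of bounded variation, vanishing outside this interval, such that $\int|G_j|=\kappa_jA_j-1$ and*

$$\kappa_jg^{(j)}(0)-\int\psi_jg=\int G_jg^{(s)},\qquad g\in\mathcal F.\tag{2.1}$$

*(iii) The zeros of $G_j$ have no accumulation point in $(-T_j,T_j)$, and $\psi_j^{(s)}=\operatorname{sgn}G_j$ almost everywhere. The sign changes accumulate at both end points.*

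*(iv) If $j\le s-2$, then $\psi_j^{(j+2)}$ is continuous near zero, and $\Gamma_j=-\kappa_j\psi_j^{(j+2)}(0)$ exceeds $\lambda_j$.*

Compact support and accumulating switches are familiar in such problems, see Leonov (1997) and Zelikin and Borisov (1994). We include a proof for all $s$ and $j$. Set $\Gamma_{s-1}=\infty$ and

$$\chi_j=(1-\lambda_j/\Gamma_j)^{-1/2},\qquad \Lambda_j=\chi_j/(2T_j).$$

For a triple $(j,x,b)$ with $b>0$, call $(x-bT_j,x+bT_j)$ its *window* and $\psi_j^{(s)}((\cdot-x)/b)$ its *pattern*.

**Lemma 2.2** *If two windows intersect, and the product of their patterns is almost everywhere constant on the intersection, then the two triples are equal.*

### 2.2 A Bound for the Joint Coverage

For a positive definite matrix $\Sigma$ define

$$b_r=(\Sigma_{rr}/L_r^2)^a,\qquad C_{qr}=L_r\Sigma_{qr}/\Sigma_{rr}.$$

Define $u_n>0$ and $h_n$ by $h_n=(u_n^2/n)^a=\bar\Phi(u_n)$, so that

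$$u_n^2=2a\log n-(1+2a)\log(2a\log n)-\log(2\pi)+o(1).$$

The bandwidth for curve $r$ is $h_{nr}(x)=h_nb_r$, with $b_r$ evaluated at $\Sigma_\theta(x)$.

Let $z=(z_{rj})$ have entries in $(-\infty,\infty]$. For estimators $\hat\theta_{rj}$ of $\theta_r^{(j)}$, let $E_n(z)$ be the event that

$$|\hat\theta_{rj}(x)-\theta_r^{(j)}(x)|\le L_rh_{nr}(x)^{s-j}\Big(A_j+\frac{z_{rj}}{\kappa_ju_n^2}\Big)\tag{2.2}$$

for all $x\in B$, $1\le r\le k$ and $0\le j<s$. A violation is called a *miss*. Taking $z_{rj}=\infty$ omits a band.

Call $S\subset\{1,\dots,k\}$ *feasible* if

$$\sum_{r\in S}|C_{qr}|\le L_q,\qquad q=1,\dots,k.\tag{2.3}$$

Since $C_{qq}=L_q$, distinct members $q,r$ of a feasible set have $\Sigma_{qr}=0$. Define

$$\tau(\Sigma,z)=\max_{S\text{ feasible}}\ \sum_{r\in S}b_r^{-1}\max_j\Lambda_je^{-z_{rj}},\qquad \mathcal T(\theta,z)=\int_B\tau(\Sigma_\theta(x),z)\,dx .$$

The bound is built from the following statement about one window.

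**Lemma 2.3** *Fix $j$, $z\in\mathbb R$ and $\varepsilon>0$. Observe $dY=g\,dt+u^{-1}dW$ on $J=[-T_j-\varepsilon,T_j+\varepsilon]$, where $W$ is a Wiener process. For all large $u$ there is a prior on functions $g\in\mathcal F$ vanishing outside $J$ under which every estimator, randomized or not, satisfies*

$$P\Big\{\sup_J|\hat g-g^{(j)}|>A_j+\frac z{\kappa_ju^2}\Big\}\ge(1-\varepsilon)\chi_je^{-z}\bar\Phi(u).$$

**Theorem 2.1** *Assume (R0) and (R1). Let the components of $\theta^0$ be polynomials of degree below $s$, and let $\theta^0$ take values in the interior of $\Theta$. Then for every $z$, every $\eta>0$ and every sequence of estimators,*

$$\limsup_{n\to\infty}\ \inf_{\theta\in\mathcal H(\theta^0,\eta)}P_\theta\{E_n(z)\}\le\exp\{-\mathcal T(\theta^0,z)\}.$$

The theorem also covers bands of random width whose half-widths are at most those in (2.2), with probability tending uniformly to one. It suffices to take their midpoints as estimators.

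### 2.3 Bands that Attain the Bound

We need the following condition on $\Sigma$.

**(G)** If $r\ne r'$ and $\{r,r'\}$ is not feasible, then $b_r\ne b_{r'}$. Moreover, a set is feasible whenever all its subsets with at most two elements are feasible.

The first part excludes exact ties. The second part is automatic if $k\le3$, because three pairwise feasible curves then make $\Sigma$ diagonal. It is also automatic if $\Sigma$ has no zero entry, because then no pair is feasible. Every diagonal matrix satisfies (G).

Compute pilot estimators $\tilde\theta$ and $\tilde f_X$ from $n_0=\lfloor n/\log^2n\rfloor$ observations, and let $n_1=n-n_0$. Write $\tilde\Sigma$, $\tilde C_{qr}$ and $\tilde h_r$ for the resulting estimates of $\Sigma_\theta$, $C_{qr}$ and $h_{nr}$. With $\ell=\log f$, and dots denoting derivatives in the parameter, form the vector measure

$$\hat Y(dy)=\tilde\theta(y)\,dy+\frac1{n_1}\sum_{i>n_0}\tilde\Sigma(X_i)\,\dot\ell(Y_i;\tilde\theta(X_i))\,1\{X_i\in dy\}.$$

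Smoothing it gives a one-step estimator, in the spirit of Fan and Chen (1999). With $\tilde h_r=\tilde h_r(x)$,

$$\bar\theta_{rj}(x)=\kappa_j^{-1}\tilde h_r^{-1-j}\int\psi_j\Big(\frac{y-x}{\tilde h_r}\Big)\hat Y_r(dy).\tag{2.4}$$

Let $\omega$ be an infinitely differentiable density supported in $[-1,1]$. For $0<\delta\le1$ put $\omega_\delta=\delta^{-1}\omega(\cdot/\delta)$ and $\Psi_j=\omega_\delta*\psi_j^{(s)}$. A local average of $\theta_q^{(s)}$ near $x+\tilde h_rt$ is estimated by

$$m_{qr}(x,t)=\tilde h_r^{-1-s}\int\omega_\delta^{(s)}\Big(t-\frac{y-x}{\tilde h_r}\Big)\hat Y_q(dy).$$

For $\sigma=\pm1$ let

$$V^\sigma_{rj}(x)=1\wedge\max_q\sup_{|t|\le T_j}\big(|m_{qr}(x,t)+\sigma\tilde C_{qr}(x)\Psi_j(t)|-L_q-\delta\big)_+ .$$

This measures how far a least favourable curve at the upper ($\sigma=1$) or lower ($\sigma=-1$) edge of the band would violate the derivative bounds. We move the estimate towards the more plausible edge:

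$$\hat\theta_{rj}(x)=\bar\theta_{rj}(x)+u_n^{-1}L_r\tilde h_r^{s-j}\{V^{-1}_{rj}(x)-V^{1}_{rj}(x)\}.\tag{2.5}$$

On intervals with length of order $h_n$, the analysis reduces to the Gaussian model

$$dY=\vartheta\,dt+u^{-1}\Sigma^{1/2}dW,\qquad \vartheta_r/L_r\in\mathcal F.\tag{2.6}$$

There we use (2.2) and (2.5) with $Y$, $\vartheta$, $u$ and $C_{qr}$ in place of their sample counterparts, and with bandwidths $b_r$.

We say that $(r,j,\sigma,x)$ is a *contact* of $\vartheta$ if

$$\vartheta_r^{(s)}(x+b_rt)=\sigma L_r\psi_j^{(s)}(t)\quad\text{for almost all }|t|<T_j .$$

Its window is that of $(j,x,b_r)$. A contact is *reversible* if also

$$|\vartheta_q^{(s)}(x+b_rt)-2\sigma C_{qr}\psi_j^{(s)}(t)|\le L_q\quad\text{for all }q\text{ and almost all }|t|<T_j.\tag{2.7}$$

**Lemma 2.4** *Distinct contacts of the same curve have disjoint windows. If $\Sigma$ satisfies (G), the curves having a reversible contact whose window contains a given point form a feasible set.*

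Let $p(R,\delta,\Sigma,u)\bar\Phi(u)$ be the supremum over $\vartheta$ of the probability that (2.5) has a miss in $[0,R]$ in model (2.6).

**Lemma 2.5** *Fix $z$ and let $\Sigma$ range over a compact set of positive definite matrices. There is a constant $K$, independent of $R$ and $\delta$, such that $\limsup_{u\to\infty}\sup_\Sigma p\le K(R+1)$. If $\Sigma^0$ in this set satisfies (G), then*

$$\lim_{\eta\to0}\limsup_{\delta\to0}\limsup_{u\to\infty}\sup_{|\Sigma-\Sigma^0|<\eta}p(R,\delta,\Sigma,u)\le R\,\tau(\Sigma^0,z)+K .$$

**Theorem 2.2** *Assume (R0)–(R2). Let $\theta^0\in\mathcal H$, and let $\Sigma_{\theta^0}(x)$ satisfy (G) for almost every $x\in B$. Then for every $z$ the estimators (2.5) satisfy*

$$\lim_{\eta\to0}\liminf_{\delta\to0}\liminf_{n\to\infty}\ \inf_{\theta\in\mathcal H(\theta^0,\eta)}P_\theta\{E_n(z)\}\ge\exp\{-\mathcal T(\theta^0,z)\}.$$

When both theorems apply, $\exp\{-\mathcal T(\theta^0,z)\}$ is therefore the exact local asymptotic minimax coverage. The estimators depend on neither $\theta^0$ nor $z$, and $f_X$ need not be known. There is also a global version.

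**Corollary 2.1** *Assume (R0)–(R2). Suppose that the matrices $I(t)^{-1}$, $t\in\Theta$, satisfy (G) and have the same feasible sets.*

*(i) With the supremum taken over all estimators,*

$$\lim_{n\to\infty}\sup_{\hat\theta}\inf_{\theta\in\mathcal H}P_\theta\{E_n(z)\}=\exp\Big\{-\max_{t\in\Theta}\tau(I(t)^{-1},z)\int_Bf_X^a\Big\}.$$

*(ii) Let $0<\alpha<1$, choose $z$ with $\tau>0$, and define $\tilde c$ by $e^{-\tilde c}\int_B\tau(\tilde\Sigma(x),z)\,dx=-\log(1-\alpha)$. With the estimators (2.5), the infimum over $\mathcal H$ of the joint coverage of the bands*

$$\hat\theta_{rj}(x)\pm L_r\tilde h_r(x)^{s-j}\Big(A_j+\frac{z_{rj}+\tilde c}{\kappa_ju_n^2}\Big),\qquad x\in B,$$

*has lower and upper limits in $n$ that both tend to $1-\alpha$ as $\delta\to0$.*

These results are asymptotic in the slowly growing quantity $u_n$, and they are not uniform as an entry of $\Sigma$ tends to zero. We do not treat $s=1$, unequal orders of smoothness, or the exact bound when (G) fails. If $\{r\}$ is not feasible, curve $r$ contributes no misses at the widths (2.2), and we do not determine how much narrower its bands could be.

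## 3 Applications and Extensions

For $k=1$ condition (G) always holds. By Corollary 2.1, the limiting minimax joint coverage of the bands for $\theta,\theta',\dots,\theta^{(s-1)}$ is the smallest of their separate minimax coverages. Optimal bands of level $1-\alpha$ for the curve and for each derivative thus hold together at level $1-\alpha$.

### 3.1 Location and Scale Curves

Let $Y=\theta_1(X)+\theta_2(X)\epsilon$, where $\epsilon$ is independent of $X$ and has a known distribution, and $\theta_2$ is bounded away from zero. Then $I(t)^{-1}$ is $t_2^2$ times a fixed matrix, so neither feasibility nor (G) depends on $t$.

For normal errors this matrix is diagonal. If each of the $2s$ bands has the optimal width for level $0.95$, the best asymptotic joint level is $0.95^2$.

For Gumbel errors, with $\gamma$ denoting Euler's constant,

$$I(t)^{-1}=\frac{6t_2^2}{\pi^2}\begin{pmatrix}\pi^2/6+(1-\gamma)^2&1-\gamma\\1-\gamma&1\end{pmatrix}.$$

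Suppose that $0.43\le L_1/L_2\le4.31$, and exclude the single value $\{\pi^2/6+(1-\gamma)^2\}^{1/2}\approx1.35$. Then both singletons are feasible, the pair is not, and (G) holds. The $2s$ bands, each of optimal width for level $0.95$, now have asymptotic joint level $0.95$.

### 3.2 Estimators without Adjustment

The gain across curves is due to the second term in (2.5).

**Theorem 3.1** *Assume (R0)–(R2), and let $\theta^0$ be as in Theorem 2.1. For the estimators (2.4), the lower and upper limits in $n$ of $\inf_{\mathcal H(\theta^0,\eta)}P_\theta\{E_n(z)\}$ both tend, as $\eta\to0$, to*

$$\exp\Big\{-\sum_{r=1}^k\int_Bb_r^{-1}\max_j\Lambda_je^{-z_{rj}}\,dx\Big\},$$

*where $b_r$ is evaluated at $\Sigma_{\theta^0}(x)$.*

### 3.3 Derivatives of a Single Fitted Curve

Our estimator of a derivative is not the derivative of our estimator of the curve. Under integrated squared error, one fitted curve can be sharply minimax together with its derivatives (Efromovich, 1998). For bands this fails already at first order.

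**Theorem 3.2** *Assume (R0) and (R1), with $k=1$, and let $0\le j<j'<s$. There is a $c>0$, depending only on $s,j,j'$, such that every sequence of estimators $\hat\theta$ with $j'$ continuous derivatives satisfies*

$$\inf_{\theta\in\mathcal H}P_\theta\big\{|\hat\theta^{(i)}-\theta^{(i)}|\le(A_i+c)L_1h_{n1}^{s-i}\text{ on }B\text{ for }i=j,j'\big\}\to0 .$$

## 4 Regularity Conditions and Proofs

**Conditions**

(R0) The density $f_X$ is positive and Lipschitz on $[0,1]$. The set $\Theta$ is compact and convex, with nonempty interior.

(R1) The function $\ell(y;t)$ has three continuous derivatives in $t$ near $\Theta$. On $\Theta$ these derivatives are bounded by a function $H(y)$ with $\sup_{t\in\Theta}E_tH(Y)^p<\infty$ for every $p\ge1$. Further, $E_t\dot\ell=0$, and $I(t)=E_t\dot\ell\dot\ell^{\top}=-E_t\ddot\ell$ is positive definite and Lipschitz on $\Theta$.

(R2) The pilot $\tilde\theta$ takes values in $\Theta$, $\tilde f_X>0$, and

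$$\sup_{\theta\in\mathcal H}P_\theta\{\|\tilde\theta-\theta\|_\infty+\|\tilde f_X-f_X\|_\infty>n^{-1/4}\}\to0 .$$

The class $\mathcal H$ is uniformly Lipschitz, and compact in the supremum norm. In Section 3.1, a histogram and moment estimators on bins of width $n^{-1/3}$, truncated to the required ranges, satisfy (R2).

Below, $c$ and $K$ are positive constants that may change from line to line. Stochastic orders are uniform over $\mathcal H$, and bands with $z_{rj}=\infty$ are ignored.

**Proof of Lemma 2.1.** We drop the index $j$. The dilation $g\mapsto b^sg(\cdot/b)$ preserves $\mathcal F$. It multiplies $g^{(j)}(0)$ by $b^{s-j}$ and $\int g^2$ by $b^{2s+1}$. For $g\in\mathcal F$ put $\rho(t)=\max_{0\le i<s}|g^{(i)}(t)|^{1/(s-i)}$. We use two facts.

(a) $\int_t^{t+\rho(t)}g^2\ge c\rho(t)^{2s+1}$.

(b) Within $\mathcal F$, $g$ can be redefined to the right of $t$ so that it eventually vanishes and $\int_t^\infty g^2\le K\rho(t)^{2s+1}$.

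By dilation it suffices to take $\rho(t)=1$. Then (a) follows from the Arzelà–Ascoli theorem. For (b), multiply the Taylor polynomial of degree $s-1$ by a smooth cutoff on a long scale $M$. The $s$th derivative of the product is $O(1/M)$.

(i) By (a) and compactness a maximizer exists. By dilation every maximizer has norm one. Strict convexity gives uniqueness, and hence the parity.

Let $e(t)=\int_t^\infty\psi^2$. By optimality and (b), $e(t)\le K\rho(t)^{2s+1}$ for $t\ge0$. Put $t_0=0$ and $t_{m+1}=t_m+\rho(t_m)$. By (a), $e(t_m)$ decreases geometrically, and $\rho(t_m)\le\{e(t_m)/c\}^a$ is summable. So $e$ has a first zero $T$, and $\rho>0$ on $[0,T)$.

(ii) Dilation and concavity give

$$g^{(j)}(0)\le A\Big(\int g^2\Big)^{(s-j)a}\le A+\frac{\int g^2-1}{2\kappa}.$$

Thus $\psi$ minimizes $\frac12\int g^2-\kappa g^{(j)}(0)$ on the convex set $\mathcal F\cap L^2$. It therefore maximizes the left side of (2.1) on that set, and by (b) on all of $\mathcal F$. This linear functional must then vanish on polynomials of degree below $s$. Taylor's formula gives (2.1), with

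$$G(t)=\kappa\frac{(-t)^{s-1-j}}{(s-1-j)!}1\{t<0\}-\int_t^\infty\frac{(y-t)^{s-1}}{(s-1)!}\psi(y)\,dy.\tag{4.1}$$

The function $G$ vanishes outside $[-T,T]$ and has parity $(-1)^{s+j}$. The maximum of (2.1) over $\mathcal F$ is $\int|G|$. Hence $\int|G|=\kappa A-1$, and $\psi^{(s)}=\operatorname{sgn}G$ almost everywhere on $\{G\ne0\}$.

(iii) On $(0,\infty)$ we have $G^{(s)}=(-1)^{s+1}\psi$. If zeros of $G$ accumulated at $t\in[0,T)$, Rolle's theorem would give $\rho(t)=0$, which is impossible.

Suppose that $(0,T)$ contains only finitely many sign changes. Let $t_*$ be the last one, or zero if there is none. On $(t_*,T)$ we have $\psi=\pm(T-t)^s/s!$ and $|G|=(T-t)^{2s}/(2s)!$. The latter does not vanish at $t_*$, so $t_*=0$. Then $\psi(0)\psi'(0)\ne0$, which contradicts the parity because $s\ge2$.

(iv) Continuity is clear if $j\le s-3$. If $j=s-2$, then $G$ is even, so $\psi^{(s)}$ is constant near zero.

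Take $N=2s$ consecutive sign changes in $(0,T)$. If $G'$ vanished at all of them, it would have at least $2N-1$ zeros between the first and the last, inclusive. Then $G^{(2s-1)}=\pm\psi^{(s-1)}$ would have at least $N+1$ zeros there. This is impossible, as it is strictly monotone on each of the $N-1$ intervening intervals. So $G$ has a simple zero $t_*$. By (2.1),

$$\int\{|G(t)|-G(t)\psi^{(s)}(x+t)\}\,dt=\kappa A-1-\kappa\psi^{(j)}(x)+\int\psi(t)\psi(x+t)\,dt=\tfrac12(\Gamma-\lambda)x^2+o(x^2).\tag{4.2}$$

The first integrand is nonnegative, and the interval between $t_*-x$ and $t_*$ contributes $\{|G'(t_*)|+o(1)\}x^2$. Hence $\Gamma>\lambda$. □

**Proof of Lemma 2.2.** By Lemma 2.1(iii), no end point of one window lies inside the other. The windows therefore coincide. Integrating the patterns $s$ times shows that the two dilated extremal functions agree up to sign. By (2.1), $\int t^i\psi_j(t)\,dt=\kappa_jj!\,1\{i=j\}$ for $i<s$. So the orders $j$ agree, and then so do the scales. □

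**Proof of Lemma 2.3.** Fix $z'>z$, which will be taken close to $z$. Consider

$$g(t)=\sigma b^s\psi\Big(\frac{t-v/u}b\Big),\qquad Ab^{s-j}=A+\frac{z'+w}{\kappa u^2},$$

where $\sigma$ is a fair random sign. For bounded $w$ we have $u^2\int g^2=u^2+2(z'+w)+o(1)$.

If $j=s-1$, take $v=w=0$. No estimate covers both functions at zero. The probability of a miss is thus at least the Bayes error of testing between them, which is $\bar\Phi(u\|g\|_2)\sim e^{-z'}\bar\Phi(u)$.

Let $j\le s-2$. For a large fixed $N$, take $v$ and $w$ independent and uniform on $[-N^2,N^2]$ and $[-N^4,N^4]$. Under the law $P_0$ with zero drift, $\xi_0=u\int\psi\,dW$ and $\xi_1=-\int\psi'\,dW$ are independent centred normal variables with variances $u^2$ and $\lambda$. Write $ug=\sigma(u\psi-v\psi')+\zeta$, where $\|\zeta\|_2\to0$ uniformly. The log likelihood ratio is

$$-u^2/2-z'-w+\sigma(\xi_0+v\xi_1)+\int\zeta\,dW+o(1).$$

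Restrict to the event $\{|\xi_0|\le N^4-2N^3,\ |\xi_1|\le N\}$, which has probability $O(1/u)$. Given $(\xi_0,\xi_1)$ in this set, $\int\zeta\,dW$ is normal, with mean and variance tending uniformly to zero. Dropping the last two terms therefore changes the restricted probability of a miss by $o(\bar\Phi(u))$.

Put $m(y)=\kappa u^2\hat g(y/u)$. Uniformly for bounded $y$,

$$\sigma\kappa u^2g^{(j)}(y/u)=\kappa Au^2+z'+w-\Gamma(y-v)^2/2+o(1).$$

For large $u$ there is thus a miss whenever $w-\Gamma(y-v)^2/2\ge\sigma m(y)$ for some $|y|\le N^2$. With the data fixed, substitute

$$v=y+\sigma\xi_1/\Gamma,\qquad w=w'+\xi_1^2/(2\Gamma)+\sigma(\xi_0+y\xi_1).$$

The Jacobian is one, and the region $|y|\le N^2-N/\Gamma$, $|w'|\le N$ is mapped into the support of the prior. The exponent $-w+\sigma(\xi_0+v\xi_1)$ becomes $-w'+\xi_1^2/(2\Gamma)$. A miss occurs if $w'\ge\sigma d$, where $d=m(y)-\xi_0-y\xi_1$. For every $d$,

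$$\frac12\sum_\sigma\int_{-N}^N1\{w'\ge\sigma d\}e^{-w'}dw'\ge\frac12\int_{-N}^Ne^{-|w'|}dw'=1-e^{-N}.$$

Integrating over $y$, $\xi_0$ and $\xi_1$ shows that the probability of a miss, divided by $\bar\Phi(u)$, is at least

$$e^{-z'}\Big(1-\frac2N\Big)\Big(1-\frac1{N\Gamma}\Big)(1-e^{-N})\,E_0\big[e^{\xi_1^2/(2\Gamma)};|\xi_1|\le N\big]-o(1).$$

The expectation tends to $\chi$ as $N\to\infty$. □

The next three lemmas carry this bound over to the regression model.

**Lemma 4.1** *Consider finitely many independent Bayes problems, where every randomized rule fails in problem $i$ with probability at least $p_i$. A rule that uses all the data succeeds in every problem with probability at most $\prod(1-p_i)$.*

**Proof.** Let $Q_i$ be the essential supremum of the posterior success probabilities of rules based on the $i$th data set. Two such rules can be combined by choosing the better one, so $EQ_i\le1-p_i$. Fixing the other data and the randomization shows that $Q_i$ also bounds the $i$th posterior success probability of a general rule. The posterior is a product, and the $Q_i$ are independent. □

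**Lemma 4.2** *Assume (R0) and (R1). Let $\epsilon_i=I(\theta(X_i))^{-1/2}\dot\ell(Y_i;\theta(X_i))$ and $U_n(x)=n^{-1}\sum_{X_i\le x}f_X(X_i)^{-1/2}\epsilon_i$. On an enlarged probability space there is a $k$-dimensional Wiener process $W$ with $\|U_n-n^{-1/2}W\|_\infty=O_P(n^{-2/3})$.*

**Proof.** We use the inequality of Zaitsev (1987) in coupling form. A sum of independent centred vectors in $\mathbb R^k$, each bounded by $M$, can for any $d>0$ be coupled with a centred normal vector of the same covariance so that they differ by more than $d$ with probability at most $K_k\exp\{-d/(K_kM)\}$.

Condition on the design and order the observations by $X_i$. The $\epsilon_i$ are independent and centred, with identity covariance and bounded moments of every order. Truncating them at $n^{1/24}$ and standardizing again changes all partial sums by $o_P(1)$.

Apply the inequality with $d=n^{1/12}$ independently to consecutive blocks of $\lceil n^{1/2}\rceil$ terms. The block errors are independent and centred, with second moments $O(n^{1/6})$. By Kolmogorov's inequality their partial sums are $O_P(n^{1/3})$. Sixth moments give the same bound for the largest fluctuation within a block. Hence the partial sums are within $O_P(n^{1/3})$ of a Wiener process $W_0$ that is independent of the design.

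Let $F_n$ and $F_X$ be the empirical and true distribution functions of the design. The modulus of continuity of $W_0$ gives $\|W_0(nF_n)-W_0(nF_X)\|_\infty=O_P(n^{1/4}\log^{1/2}n)$. Write $W_0(nF_X(x))=n^{1/2}\int_0^xf_X^{1/2}dW$, and integrate $f_X^{-1/2}$ by parts. □

Since $nh_n^{2s+1}=u_n^2\asymp\log n$, the same modulus of continuity gives

$$\Big|n^{-1/2}\int\phi\,dW\Big|\le \mathrm{TV}(\phi)\,O_P(h_n^{s+1}),\tag{4.3}$$

simultaneously for all $\phi$ vanishing outside an interval of length $Kh_n$. Here TV is total variation on $\mathbb R$.

**Lemma 4.3** *Under the assumptions of Theorem 2.1, take disjoint intervals of length $Rh_n$ in $B$, called cells. Let $\Sigma_i=\Sigma_{\theta^0}(x_i)$ for a point $x_i$ in the closure of cell $i$. Consider priors on $\mathcal H$ under which $\theta-\theta^0$ is a sum of independent functions, one supported in each cell. Suppose that success in a cell depends only on the decision and on $\theta$ in that cell. Then the best Bayes probability of success in all cells exceeds by at most $o(1)$ the one in the model*

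$$dY=\theta\,dx+n^{-1/2}\Sigma_i^{1/2}dW\quad\text{on cell }i.\tag{4.4}$$

**Proof.** Draw $\theta$ from the prior, and define (4.4) with the process $W$ of Lemma 4.2. Let $\Delta$ be the difference, in cell $i$, between any curve in the support of the prior and $\theta$. Its supremum and variation are $O(h_n^s)$. Expand the corresponding log likelihood ratio of the observations in that cell.

The linear term is $n\int\Delta^\top\Sigma_\theta^{-1/2}dU_n$. By Lemma 4.2 and (4.3) it equals

$$n^{1/2}\int\Delta^\top\Sigma_i^{-1/2}dW+O_P(n^{1/3}h_n^s+u_n^2h_n).$$

The process $n^{-1}\sum_{X_l\le x}\ddot\ell(Y_l;\theta(X_l))+\int_0^x\Sigma_\theta^{-1}$ is uniformly $O_P(n^{-1/2})$, by symmetrization and Doob's inequality. So the quadratic term equals

$$-\frac n2\int\Delta^\top\Sigma_i^{-1}\Delta+O_P(n^{1/2}h_n^{2s}+u_n^2h_n).$$

The remainder is $O_P(u_n^2h_n^sn^\varepsilon)$ for every $\varepsilon>0$. These errors are uniform in $i$ and $\Delta$, and tend to zero because $s\ge2$. The leading terms form the log likelihood ratio in (4.4).

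Both posteriors are products over the cells. Fix $\beta<1$. With probability tending to one, in every cell and for every decision, the posterior failure probability is at least $\beta$ times its counterpart $p_i$ in (4.4). Differentiation with respect to $\log\beta$ gives

$$\prod(1-\beta p_i)\le\prod(1-p_i)+\log(1/\beta).$$

For a rule in the regression model, $E\prod(1-p_i)$ is the success probability of a randomized rule in (4.4). That rule first draws the regression data from their conditional law given $Y$. Let $\beta\to1$. □

**Proof of Theorem 2.1.** Divide $B$ into cells of length $Rh_n$, leaving out a shorter remainder. The constraints (2.3) are closed, so $\tau$ is upper semicontinuous. Let $x_i$ maximize $\tau(\Sigma_{\theta^0}(x),z)$ on the closure of cell $i$. Choose a feasible set $S$ and orders $j=j(r)$ attaining this value, and evaluate $b_r$ and $C_{qr}$ at $\Sigma_i$.

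For each $r\in S$, place $\lfloor R/\{2b_r(T_j+\varepsilon)\}\rfloor$ disjoint intervals of length $2h_nb_r(T_j+\varepsilon)$ in the cell. For an interval with centre $x'$, add to each component $\theta_q^0$ the function

$$C_{qr}(h_nb_r)^s\,g\Big(\frac{x-x'}{h_nb_r}\Big).$$

Here $g$ is drawn from the prior of Lemma 2.3 for $z_{rj}+\varepsilon$, independently for all intervals and all $r\in S$. By (2.3), the resulting curves lie in $\mathcal H(\theta^0,\eta)$ for large $n$. Also $h_{nr}(x)=h_nb_r\{1+O(h_n)\}$ in the cell, so $E_n(z)$ implies success in each of the problems of Lemma 2.3.

Distinct $r,r'\in S$ have $C_{r'r}=0$, and the perturbation for $r$ is proportional to column $r$ of $\Sigma_i$. In (4.4) the coordinates $Y_r$, $r\in S$, are therefore independent and jointly sufficient, and $Y_r$ involves only the functions drawn for $r$. After rescaling, each interval is the experiment of Lemma 2.3 with $u=u_n$.

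Recall that $\bar\Phi(u_n)=h_n$. By Lemmas 4.1 and 4.3, the Bayes probability of $E_n(z)$ is at most

$$\exp\Big\{-(1-\varepsilon)h_n\sum_i\sum_{r\in S}\Big\lfloor\frac R{2b_r(T_j+\varepsilon)}\Big\rfloor\chi_je^{-z_{rj}-\varepsilon}\Big\}+o(1).$$

By the choice of $x_i$, $Rh_n\sum_i\tau(\Sigma_i,z)\ge\mathcal T(\theta^0,z)-o(1)$. Let $n\to\infty$, then $R\to\infty$ and $\varepsilon\to0$. □

**Proof of Lemma 2.4.** The first statement follows from Lemma 2.2.

If curve $r$ has a reversible contact, then (2.7) and $|\vartheta_q^{(s)}|\le L_q$ give $|C_{qr}|\le L_q$ for all $q$. So $\{r\}$ is feasible.

Let reversible contacts of curves $r\ne r'$ have intersecting windows, signs $\sigma,\sigma'$ and patterns $\pi,\pi'$. Applying (2.7) to both gives $|\sigma C_{qr}\pi-\sigma'C_{qr'}\pi'|\le L_q$ on the intersection. If $\{r,r'\}$ were not feasible, then $|C_{qr}|+|C_{qr'}|>L_q$ for some $q$, and $\pi\pi'$ would be constant there. Lemma 2.2 would give $b_r=b_{r'}$, contrary to (G). So all pairs are feasible, and the second part of (G) completes the proof. □

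For the proof of Lemma 2.5, define for $g\in\mathcal F$

$$D_\sigma g(x)=\int\{|G_j(t)|-\sigma G_j(t)g^{(s)}(x+t)\}\,dt\ge0 .$$

This is $\kappa_j$ times the amount by which the bias falls short of its extreme value. It vanishes exactly when $g^{(s)}(x+\cdot)=\sigma\psi_j^{(s)}$ almost everywhere on $(-T_j,T_j)$.

**Lemma 4.4** *Let $g_n,g\in\mathcal F$, let $g_n^{(s)}\to g^{(s)}$ in the weak-star topology, and let $D_\sigma g(x_0)=0$. If $0<2\beta<\Gamma_j-\lambda_j$, there are points $x_n$ and a fixed neighbourhood of $x_0$ on which $D_\sigma g_n(x)\ge\beta(x-x_n)^2$ for all large $n$.*

**Proof.** Take $x_0=0$ and $\sigma=1$, and write $D=D_1$.

Let $j=s-1$. By (4.1) and parity, $G(0\pm)=\mp\kappa/2$. For $x<x'$ near zero, integrating over $(x,x')$ alone gives

$$Dg_n(x)+Dg_n(x')\ge\frac\kappa4\int_x^{x'}\{(1+g_n^{(s)})+(1-g_n^{(s)})\}=\frac\kappa2(x'-x).$$

If $x_n$ minimizes $Dg_n$ on a small closed neighbourhood, then $Dg_n(x)\ge\kappa|x-x_n|/4$ there. This suffices once the neighbourhood is small enough.

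Let $j\le s-2$. If $j\le s-3$, put $\tilde G=G$. If $j=s-2$, multiply $G$ by a smooth function with values in $[0,1]$ to obtain $\tilde G$. Choose this function to vanish near zero, and to differ from one only well inside the central interval on which $\psi^{(s)}$ is constant. In both cases $\tilde G'$ is Lipschitz.

Define $\tilde D$ with $\tilde G$ in place of $G$. Then $0\le\tilde Dg_n\le Dg_n$, and $\tilde D\psi=D\psi$ near zero. The functions

$$(\tilde Dg_n)''(x)=-\int\tilde G''(t)g_n^{(s)}(x+t)\,dt$$

are equicontinuous. At zero they converge to $(\tilde D\psi)''(0)$, which is $\Gamma-\lambda$ by (4.2). So they eventually exceed $2\beta$ on a fixed closed neighbourhood. Let $x_n$ minimize $\tilde Dg_n$ there. □

**Proof of Lemma 2.5.** *Step 1: the form of a miss.* Put

$$Z(x)=Z_{rj}(x)=(\Sigma_{rr}b_r)^{-1/2}\int\psi_j\Big(\frac{t-x}{b_r}\Big)(\Sigma^{1/2}dW)_r(t),\qquad g=\frac{\vartheta_r(b_r\,\cdot)}{L_rb_r^s}.$$

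By (2.1), the band $(r,j)$ misses at $x$ exactly when, for some sign $\sigma$,

$$-\sigma Z(x)>u\{1+D_\sigma g(x/b_r)\}+z_{rj}/u+\kappa_j\{V^{-\sigma}_{rj}(x)-V^\sigma_{rj}(x)\}.\tag{4.5}$$

The process $Z(b_r\,\cdot)$ is stationary and Gaussian, with variance one and a continuous derivative of variance $\lambda_j$. By Rice's formula (Cramér and Leadbetter, 1967), its expected number of upcrossings of a smooth curve $d$ is $\int\varphi(d)E(\lambda_j^{1/2}N-d')_+$, with $N$ standard normal. On a bounded interval it therefore exceeds a level $v\ge1$ with probability $O(e^{-v^2/2})$. For $d(t)=u(1+\beta t^2)$, the substitution $y=ut$ gives

$$P\{Z(b_rt)>d(t)\text{ for some }t\}\le\frac{\varphi(u)}u\int e^{-\beta y^2}E(\lambda_j^{1/2}N-2\beta y)_+\,dy=\frac{\varphi(u)}u\Big(1+\frac{\lambda_j}{2\beta}\Big)^{1/2}.\tag{4.6}$$

The last factor is the classical constant for a smooth process with a quadratic trend, see Piterbarg (1996).

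*Step 2: reduction to contacts.* Fix $\delta$, and take any sequence of models (2.6) with $u\to\infty$. Along a subsequence, $\Sigma$ converges and $\vartheta^{(s)}$ converges weak-star to some $\vartheta_\infty^{(s)}$. The functions $D_\sigma g$ then converge locally uniformly.

By Lemma 2.4, $\vartheta_\infty$ has finitely many contacts in $[0,R]$. Outside fixed neighbourhoods of the contacts of type $(r,j,\sigma)$, the term $D_\sigma g$ in (4.5) stays bounded away from zero. Misses of that type have probability $o(\bar\Phi(u))$ there.

*Step 3: the adjustment at a contact.* Let $(r,j,\sigma,x_0)$ be a contact of $\vartheta_\infty$, and put

$$\mu_q(t)=\int\omega_\delta(t-v)\vartheta_{\infty,q}^{(s)}(x_0+b_rv)\,dv .$$

Note that $|\mu_q|\le L_q$. Call the contact *$\delta$-reversible* if $|\mu_q-2\sigma C_{qr}\Psi_j|\le L_q+2\delta$ on $[-T_j,T_j]$ for all $q$. These two definitions use the limiting matrix.

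Let $Z_0=-\sigma Z(x_0)$. Regression on $Z_0$, together with $\Sigma_{rr}=L_r^2b_r^{2s+1}$, gives

$$m_{qr}(x,t)=\int\omega_\delta(t-v)\vartheta_q^{(s)}(x+b_rv)\,dv-\sigma C_{qr}\frac{Z_0}u\Psi_j\Big(t+\frac{x-x_0}{b_r}\Big)+\frac{N_q(x,t)}u,$$

where the $N_q$ are smooth centred Gaussian fields independent of $Z_0$. By Gaussian concentration, the supremum of $|N_q|$ over $q$, $|x-x_0|\le1$ and $|t|\le T_j$ exceeds $\delta u/4$ with probability at most $e^{-cu^2}$ for large $u$, where $c=c(\delta)$.

Choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)^2/2+c>1/2$ and $\varepsilon\max_q|C_{qr}|<\delta/8$. Then choose the neighbourhood of $x_0$ so small that $\sup|Z(x)-Z(x_0)|$ over it exceeds $\varepsilon u/2$ with probability at most $e^{-u^2}$.

Now (4.5) implies $-\sigma Z(x)>u-\kappa_j-1$ for large $u$. Outside an event of probability

$$e^{-u^2}+\bar\Phi((1+\varepsilon)u)+\bar\Phi((1-\varepsilon)u)e^{-cu^2}=o(\bar\Phi(u)),$$

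a miss of this type in the neighbourhood therefore entails $|Z_0/u-1|\le\varepsilon$ and $\sup|N_q|\le\delta u/4$. After shrinking the neighbourhood again, it entails for large $u$ that $m_{qr}(x,t)$ is uniformly within $\delta/2$ of $\mu_q(t)-\sigma C_{qr}\Psi_j(t)$.

Hence $V^\sigma_{rj}(x)=0$, and the last term of (4.5) is nonnegative. By Lemma 4.4 and (4.6), the probability of such a miss is at most

$$\{(1+\lambda_j/(2\beta))^{1/2}e^{-z_{rj}}+o(1)\}\bar\Phi(u).$$

The square root tends to $\chi_j$ as $2\beta\uparrow\Gamma_j-\lambda_j$.

If the contact is not $\delta$-reversible, we also have $V^{-\sigma}_{rj}(x)\ge\delta/2$. A miss then requires $-\sigma Z(x)>u+\kappa_j\delta/3$, which has probability $o(\bar\Phi(u))$ by Step 1.

Altogether, the upper limit of the probability of a miss divided by $\bar\Phi(u)$ is at most

$$\sum\chi_je^{-z_{rj}},\quad\text{summed over the $\delta$-reversible contacts of $\vartheta_\infty$ in }[0,R].\tag{4.7}$$

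By Lemma 2.4 this is at most $K(R+1)$, which proves the first statement.

*Step 4: counting the contacts.* Take any sequence of sums (4.7) with $\delta\to0$ and $\Sigma\to\Sigma^0$. Along a subsequence the $s$th derivatives converge weak-star, the number and types of the contacts are constant, and their locations converge. The limits are contacts of the limiting function. They are distinct, because contacts of the same curve are separated. They are reversible, because the inequality defining $\delta$-reversibility passes to (2.7) under weak-star convergence.

The weight $\chi_je^{-z_{rj}}$ of a contact is the integral of $b_r^{-1}\Lambda_je^{-z_{rj}}$ over its window. By Lemma 2.4 these integrands sum to at most $\tau(\Sigma^0,z)$ at every point. All windows lie within a bounded distance of $[0,R]$. The limit of (4.7) is thus at most $R\tau(\Sigma^0,z)+K$. □

**Lemma 4.5** *Assume (R0)–(R2), and fix $R$ and $\delta$. Let $x_i\in B$ and $\Sigma_i=\Sigma_\theta(x_i)+O(h_n)$. There is a Wiener process $W$ with the following property. Uniformly in $i$ and $|t|\le R$, the quantity $h_n^{j-s}\hat\theta_{rj}(x_i+h_nt)$ differs by $O_P(\log^{-2}n)$ from the estimator at $t$ in model (2.6), with*

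$$u=u_n,\qquad\Sigma=\Sigma_i,\qquad\vartheta=h_n^{-s}\theta(x_i+h_n\,\cdot),$$

*driven by the increments of $h_n^{-1/2}W(x_i+h_n\,\cdot)$. The same holds for $\bar\theta_{rj}$.*

**Proof.** Condition on pilots whose errors are at most $n^{-1/4}$. The vectors

$$\zeta_l=\tilde\Sigma(X_l)\dot\ell(Y_l;\tilde\theta(X_l))-\Sigma_\theta(X_l)\dot\ell(Y_l;\theta(X_l)),\qquad l>n_0,$$

are independent, with second moments $O(n^{-1/2})$. By (R1),

$$f_X(y)E(\zeta_l\mid X_l=y)=\theta(y)-\tilde\theta(y)+O(n^{-1/2}).$$

By symmetrization and Doob's inequality, $n_1^{-1}\sum_{l>n_0}\zeta_l1\{X_l\le y\}$ is uniformly within $O_P(n^{-3/4})$ of its mean. Apply Lemma 4.2 to the last $n_1$ observations, and use (4.3) to replace $n_1$ by $n$ and $\Sigma_\theta$ by $\Sigma_i$. Since $h_n^{s+1}\ge n^{-3/5}$ for large $n$, we obtain

$$\hat Y(J)=\int_J\theta+n^{-1/2}\Sigma_i^{1/2}\int_JdW+O_P(h_n^{s+1}\log^{-2}n),$$

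uniformly over $i$ and intervals $J$ within distance $Kh_n$ of $x_i$. Integration by parts transfers this to the rescaled statistics $\bar\theta_{rj}$ and $m_{qr}$, with error $O_P(\log^{-2}n)$.

In model (2.6) these statistics are Lipschitz in the bandwidth, with a constant that is $O_P(1)$ uniformly in $i$. For the noise this follows from (4.3), because the kernels have Lipschitz derivatives. For the means it follows from (2.1), the bounded variation of $G_j$ and $\omega_\delta$, and the bounds on $\vartheta^{(s)}$.

Finally, $\tilde h_r/h_n-b_r$ and $\tilde C_{qr}-C_{qr}$ are $O(n^{-1/4}+h_n)$, and $V^\sigma_{rj}$ is a Lipschitz function of the $m_{qr}$ and $\tilde C_{qr}$. □

**Proof of Theorem 2.2.** Cover $B$ by alternating long and short cells, of lengths $Rh_n$ and $R_0h_n$. Here $R_0$ is fixed and exceeds $2(\max_jT_j+1)\sup b_r$, the supremum being over $r$, $x$ and $\theta\in\mathcal H$.

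By Lemma 4.5 we may replace the estimators in each cell by their Gaussian versions. Since $\log^{-2}n=o(u_n^{-2})$, this costs an arbitrarily small common decrease of the $z_{rj}$, which changes $\mathcal T$ by an arbitrarily small amount.

By Lemma 2.5, the probability of a miss in some short cell is at most $K/R+o(1)$. The long cells use disjoint increments of $W$, so they are independent. Their miss probabilities $p_i$ are $O(h_n)$. For $\theta\in\mathcal H(\theta^0,\eta)$,

$$\sum_ip_i\le\frac1R\int_B\ \sup_{|\Sigma-\Sigma_{\theta^0}(x)|<K\eta}p(R,\delta,\Sigma,u_n)\,dx+o(1).$$

Take upper limits in $n$, $\delta$ and $\eta$, in that order. By Lemma 2.5 and the reverse Fatou lemma, the result is at most $\mathcal T(\theta^0,z)+K/R$. As $\prod(1-p_i)=\exp(-\sum p_i)+o(1)$, the theorem follows on letting $R\to\infty$. □

**Proof of Corollary 2.1.** Feasibility and (G) are unchanged when $\Sigma$ is multiplied by a positive number. We have

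$$\mathcal T(\theta,z)=\int_Bf_X(x)^a\,\tau(I(\theta(x))^{-1},z)\,dx .$$

Under the assumptions this is continuous on the compact set $\mathcal H$. A finite covering therefore makes Theorem 2.2 uniform over $\mathcal H$. The maximum of $\mathcal T$ is approached by constant curves in the interior of $\Theta$, to which Theorem 2.1 applies. This proves (i).

For (ii), define $c(\theta)$ by $e^{-c(\theta)}\mathcal T(\theta,z)=-\log(1-\alpha)$. This function is continuous, $\tilde c-c(\theta)=o_P(1)$, and $\tilde h_r/h_{nr}=1+O_P(n^{-1/4})$. Apply Theorem 2.2 with $z_{rj}+c(\theta^0)-\varepsilon$ on a finite covering of $\mathcal H$. Apply Theorem 2.1 with $z_{rj}+c(\theta^0)+\varepsilon$ near one interior constant curve. Then let $\varepsilon\to0$. □

**Proof of Theorem 3.1.** Without the adjustment, the last term of (4.5) is absent, and (4.7) holds with all contacts included. By the first part of Lemma 2.4, their total weight is at most $R\sum_rb_r^{-1}\max_j\Lambda_je^{-z_{rj}}+K$. The proof of Theorem 2.2 now gives the lower bound for the coverage.

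For the upper bound, use in each long cell the construction from the proof of Theorem 2.1 for every $r$, but add the functions drawn for $r$ to component $r$ only. These curves lie in $\mathcal H(\theta^0,\eta)$ for large $n$. Pass to the Gaussian estimators by Lemma 4.5. The estimator for curve $r$ depends only on $Y_r$. By Lemmas 2.3 and 4.1 it misses in the cell with probability at least

$$\Big\lfloor\frac R{2b_r(T_j+\varepsilon)}\Big\rfloor(1-\varepsilon)\chi_je^{-z_{rj}-\varepsilon}h_n-o(h_n).$$

If two curves $r\ne r'$ are missed in the same cell, then $\sup_{x,x'}\{|Z_{rj}(x)|+|Z_{r'j'}(x')|\}>2u_n-o(1)$ for some $j,j'$. The correlations involved are bounded in absolute value by $|\Sigma_{rr'}|/(\Sigma_{rr}\Sigma_{r'r'})^{1/2}<1$. By Gaussian concentration this event has probability $o(h_n)$. The miss probabilities of the curves therefore add, up to $o(h_n)$. Multiply over the independent long cells, and let $n\to\infty$, $R\to\infty$ and $\varepsilon\to0$. □

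**Proof of Theorem 3.2.** Let $d=j'-j$. For a smooth compactly supported $\phi$, put $\phi_i(x)=\kappa_i^{-1}\int\psi_i(t)\phi(x+t)\,dt$. The function $\psi_{j'}$ has $s-1$ continuous derivatives, whereas $\psi_j^{(d)}$ does not. So they are not proportional, and we can choose $\phi$ with $\phi_j^{(d)}(0)\ne\phi_{j'}(0)$.

For small $\varepsilon$ consider the finite family $g=\sigma b^s\psi_i((\cdot-x')/b)$. Here $\sigma=\pm1$, $i\in\{j,j'\}$, and $x'$ runs over a grid of mesh at most $\varepsilon^2$ in $[-1,1]$. In each case choose $b=1+O(\varepsilon)$ so that $\|g-\varepsilon\phi\|_2^2=1-\varepsilon^2$. Then $b^{2s+1}=1+2\sigma\varepsilon\kappa_i\phi_i(x')+O(\varepsilon^2)$, and hence

$$g^{(i)}(x)=\sigma A_i+\varepsilon\phi_i(x)+O(\varepsilon^2),\qquad|x-x'|\le\varepsilon^2 .$$

Suppose that one function $\hat g$ satisfies $|\hat g^{(i)}-g^{(i)}|\le A_i+\varepsilon^2$ on $[-1,1]$, for $i=j,j'$ and every member $g$. Using both signs gives $\hat g^{(i)}=\varepsilon\phi_i+O(\varepsilon^2)$ there. If this were possible for arbitrarily small $\varepsilon$, division by $\varepsilon$ would give $\phi_j^{(d)}=\phi_{j'}$ on $(-1,1)$, a contradiction. Fix an $\varepsilon$ for which it is impossible, and let $N$ be the size of the family.

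In the model $dY=\varepsilon\phi\,dt+u^{-1}dW$, any estimator then fails for some fixed member $g$ with probability at least $1/N$. By the Neyman–Pearson lemma, the same event has probability at least $\bar\Phi(u(1-\varepsilon^2)^{1/2}+\bar\Phi^{-1}(1/N))$ under drift $g$. Under the uniform prior on the family, the failure probability divided by $\bar\Phi(u)$ thus tends to infinity.

Around an interior constant curve, place independent rescaled copies of this prior in disjoint cells, whose number is of order $1/h_n$. Lemmas 4.1 and 4.3 give the result with $c=\varepsilon^2/2$. □
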